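\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf A Short Regret Analysis for the\\
Gambler's Ruin Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Akbarzadeh and Tekin on the
{\em Gambler's Ruin Bandit Problem} (GRBP). The theorem says that their
algorithm GETBE has bounded regret if the optimal policy uses the terminal
action, and logarithmic regret otherwise. The original proof rests on
high-probability lower bounds for the number of uses of each action. Ours
needs no such bounds. It counts rounds according to the sample size
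available in them, and it applies Hoeffding's inequality once and Markov's
inequality once. We recover both original bounds, constants included, for
the unmodified algorithm. The argument also gives bounded regret under a
weaker condition on the amount of exploration.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-armed bandit (MAB) problem, a learner must find a good action
from the outcomes of the actions it has tried. Akbarzadeh and Tekin
\cite{AT} introduced a variant, the GRBP, in which a round is an entire
walk between a dead end and a goal. At each step the learner either moves
to a random neighboring state or settles the round with one gamble. Their
motivating example is the choice between a conservative treatment and
surgery. The success probabilities of both options are unknown.

One of two policies is always optimal: never gamble, or gamble only next
to the dead end. The algorithm GETBE of \cite{AT} follows whichever looks
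better, except that it sometimes forces a gamble when it has seen fewer
than $\gamma\log\rho$ of them by round $\rho$. The main theorem
\cite[Theorem~3]{AT} bounds the regret over $T$ rounds by a constant if
the second policy is optimal, and by $\lceil\gamma\log T\rceil$ plus a
constant if the first one is.

The proof in \cite{AT} fixes a round and asks how many samples are likely
to be available in it. The answer, \cite[Lemma~4]{AT}, is the longest part
of that paper. We fix a sample size $n$ and count rounds. The exploration
rule then becomes a deadline: a learner that has seen $n$ gambles can
follow the first policy only {\em up to} round $e^{n/\gamma}$, and can be
forced to gamble only {\em after} that round. The first fact limits the
cost of a misleading sample. The second makes forced gambles rare when the
second policy is optimal, because the next gamble then arrives by round
$O(n)$ in expectation.

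This paper contributes the following.
\begin{itemize}
\item A self-contained proof of \cite[Theorem~3]{AT} that uses no
concentration bound for the action counters.
\item A weaker hypothesis. If $\delta$ is the distance from the true
parameters to the decision boundary, then $\gamma>1/\delta^2$ suffices for
bounded regret, whereas the condition in \cite{AT} implies
$\gamma>6/\delta^2$. The logarithmic bound holds for every $\gamma\ge0$.
\item A brief derivation of the optimal policy that treats fair and biased
walks together.
\end{itemize}
Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:problem} sets up the model. Section~\ref{sec:structure}
finds the optimal policy. Section~\ref{sec:algorithm} recalls GETBE and
bounds its regret. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\subsection{Gambler's Ruin Problem}
From the classical problem \cite[Ch.~XIV]{Feller} we need only the
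probability of winning from state $1$, which we rederive. The GRBP, the
form of its optimal policy, GETBE and the hardness parameter $\delta$ all
come from \cite{AT}. The problem is also treated in the thesis
\cite{thesis}, of which we have consulted only the abstract. Our
comparisons are with \cite{AT}, and we know of no later simplification of
that proof.

\subsection{MDPs}
A round of the GRBP is a Markov decision process (MDP) whose objective is
the probability of reaching a goal. We certify a policy by checking that
its value is a supermartingale under all policies. This is the classical
verification method of Dubins and Savage \cite{DS}.

\subsection{Multi-armed Bandits}
Bounded regret is known in other models where optimal play is informative
about the alternatives, such as structured bandits \cite{LM} and bandits
with probabilistically triggered arms \cite{ST}. Like \cite{AT}, the
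analysis in \cite{ST} starts from high-probability bounds on the counters.

Drawing all outcomes in advance and summing over sample sizes are textbook
devices \cite{LS}. The closest precedent for our Lemma~\ref{lem:count} is
\cite[Lemma~5]{CMPL}, simplified in \cite[Lemma~1]{PW}. It bounds the
expected number of rounds in which an arm is badly estimated although it
is sampled with probability at least $c$. The proof in \cite{PW} uses
concentration at stopping times. We use only the tower rule, exchanging
the probability of an observation for its indicator, as in the triggering
probability equivalence of Liu et al.\ \cite{Liu}.

Such counting lemmas apply when a mistake produces a sample of the badly
estimated action. GETBE also makes mistakes that produce no such sample.
The deadline argument in Theorem~\ref{thm:main}(ii) deals with these.

\section{Problem Formulation}\label{sec:problem}
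\subsection{Definition of the GRBP}
The states are $0,1,\ldots,G$, where $0$ is the dead end and $G$ is the
goal. Each round $\rho=1,2,\ldots$ starts at a state drawn independently
from a distribution $q$ on $\{1,\ldots,G-1\}$ with $q(1)<1$, and stops at
$0$ or $G$. Two actions are available in every other state $s$. The
{\em continuation action} $C$ leads to $s+1$ with probability $p^C$ and to
$s-1$ otherwise. The {\em terminal action} $F$ leads to $G$ with
probability $p^F$ and to $0$ otherwise. For either action, we call the
first outcome a success.

\subsection{Value Functions and the Optimal Policy}
Write $V^\pi(s)$ for the probability that policy $\pi$ reaches $G$ from
$s$. Put $V^\pi:=\sum_s q(s)V^\pi(s)$ and $V^*:=\sup_\pi V^\pi$. The
policy $\pi_0$ always takes $C$. The policy $\pi_1$ takes $F$ in state $1$
and $C$ elsewhere.

Let $B(x)$ be the value of $V^{\pi_0}(1)$ when $p^C=x$. For $x>0$,
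conditioning on the first step shows that the increments of
$V^{\pi_0}(\cdot)$ form a geometric sequence with ratio $(1-x)/x$. They
sum to $1$, so
\[
B(x)=\Bigg(\sum_{i=0}^{G-1}\Big(\frac{1-x}{x}\Big)^{i}\Bigg)^{-1},
\qquad B(0)=0.
\]
In particular, $B$ is continuous on $[0,1]$.

\subsection{Online Learning in the GRBP}
The learner is not told $p^C$ or $p^F$. If it executes the policy
$\hat\pi_\rho$ in round $\rho$, its regret is
\[
\Reg(T):=\sum_{\rho=1}^{T}\big(V^*-V^{\hat\pi_\rho}\big).
\]
Every summand lies in $[0,1]$. All logarithms are natural.

\section{Form of the Optimal Policy}\label{sec:structure}
For $1\le s\le G$, let $h(s)$ be the probability that repeated use of $C$
from $s$ reaches $1$ before $G$. Thus $h(1)=1$ and $h(G)=0$. A round
played with $\pi_1$ uses $C$ and $F$ with respective probabilities
\[
p_{C,1}:=1-q(1),\qquad p_{F,1}:=\sum_s q(s)h(s).
\]

\begin{lemma}\label{lem:value}
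Let $v_0:=B(p^C)$ and $v_1:=p^F$. For $\tau\in\{0,1\}$ and $1\le s\le G$,
\[
V^{\pi_\tau}(s)=1-(1-v_\tau)h(s).
\]
\end{lemma}
\begin{proof}
Both policies take $C$ until the walk enters $\{1,G\}$, which happens
almost surely. So $\pi_\tau$ loses exactly when it reaches $1$ first and
then loses from there. This has probability $h(s)(1-v_\tau)$.
\end{proof}

It follows that
$\Delta_{\max}:=\max_s|V^{\pi_1}(s)-V^{\pi_0}(s)|$ equals
$|p^F-B(p^C)|$, and that
\begin{equation}\label{eq:gap}
|V^{\pi_1}-V^{\pi_0}|=p_{F,1}\Delta_{\max}.
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{AT}}]\label{thm:policy}
Let $\pi^*:=\pi_1$ if $p^F\ge B(p^C)$, and $\pi^*:=\pi_0$ otherwise. Then
$\pi^*$ is optimal.
\end{theorem}
\begin{proof}
Put $W(s):=V^{\pi^*}(s)$ and $v:=\max\{v_0,v_1\}$. Then $W(0)=0$, and
$W(s)=1-(1-v)h(s)$ for $s\ge1$. We check that no action raises $W$ in
expectation. Action $F$ gives $p^F\le v\le W(s)$. For $1<s<G$, action $C$
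preserves $W$ in expectation, since $\pi^*$ takes $C$ there. At $s=1$, the
expected change under $C$ is
\[
p^C\big(1-(1-v)h(2)\big)-v.
\]
This expression is nonincreasing in $v$, and it vanishes at $v=v_0$
because $\pi_0$ takes $C$ at $1$. So it is at most $0$.

Under any policy, $W$ evaluated at the current state is therefore a
nonnegative supermartingale. As $W(G)=1$, no policy reaches $G$ from $s$
with probability above $W(s)$.
\end{proof}

Let $\delta$ be the Euclidean distance from $(p^C,p^F)$ to the graph of
$B$, and note that $\delta\le\Delta_{\max}\le1$. From now on we assume
$\delta>0$ and $p_{F,1}>0$. Both assumptions are implicit in
\cite[Theorem~3]{AT}, whose statement divides by these quantities.

\section{The Learning Algorithm and Its Regret Analysis}
\label{sec:algorithm}
\subsection{Greedy Exploitation with Threshold Based Exploration}
GETBE takes as input a nondecreasing {\em control function} $D\ge0$. It
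first tries each action once. As in \cite{AT}, this initialization is not
counted in the regret. Let $N_a(\rho)\ge1$ be the number of uses of action
$a$ before round $\rho$, and let $\hat p^a_\rho$ be the fraction of them
that were successes. Round $\rho$ is then of one of three types.
\begin{itemize}
\item $\rho\in\cR_1$ if $\hat p^F_\rho\ge B(\hat p^C_\rho)$. GETBE follows
$\pi_1$.
\item $\rho\in\cR_0$ if $\hat p^F_\rho<B(\hat p^C_\rho)$ and
$N_F(\rho)\ge D(\rho)$. GETBE follows $\pi_0$.
\item $\rho\in\cR_e$ if $\hat p^F_\rho<B(\hat p^C_\rho)$ and
$N_F(\rho)<D(\rho)$. GETBE explores by taking $F$ at once.
\end{itemize}
These sets refer to the whole infinite run. The {\em past} of a round is
everything observed before its initial state is drawn. The past determines
the type. Given the past, each action is used in the round with the
following probability.
\begin{center}
\begin{tabular}{cccc}
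\toprule
 & $\cR_0$ & $\cR_1$ & $\cR_e$\\
\midrule
$C$ & $1$ & $p_{C,1}$ & $0$\\
$F$ & $0$ & $p_{F,1}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Regret Analysis}
For each action $a$, draw in advance an infinite sequence of
Bernoulli$(p^a)$ variables, all independent of each other and of the
initial states. Let the $n$th entry decide the $n$th use of $a$. This does
not change the law of the process. Let $I_a$ be the set of $n\ge1$ for
which the mean of the first $n$ entries differs from $p^a$ by at least
$\delta/\sqrt2$. Hoeffding's inequality (see the Appendix) and the bound
$\sum_{n\ge1}e^{-cn}\le1/c$, valid for $c>0$, give
\begin{equation}\label{eq:hoeff}
\Pr(n\in I_a)\le2e^{-n\delta^2},\qquad \E|I_a|\le2/\delta^2.
\end{equation}

Let $\cA_a:=\{\rho:N_a(\rho)\in I_a\}$. These are the rounds with
$|\hat p^a_\rho-p^a|\ge\delta/\sqrt2$, so membership is determined by the
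past. Outside $\cA_C\cup\cA_F$, the segment from $(p^C,p^F)$ to
$(\hat p^C_\rho,\hat p^F_\rho)$ is shorter than $\delta$ and so misses the
graph of $B$. By continuity, its ends lie on the same side of the graph.
Hence
\begin{equation}\label{eq:wrong}
\begin{aligned}
\cR_1&\subseteq\cA_C\cup\cA_F &&\text{if }\pi^*=\pi_0,\\
\cR_0&\subseteq\cA_C\cup\cA_F &&\text{if }\pi^*=\pi_1.
\end{aligned}
\end{equation}
The next lemma turns a count of sample sizes into a count of rounds.

\begin{lemma}\label{lem:count}
Let $\cH$ be a random set of rounds in which membership of each round is
determined by its past. Suppose that, given the past, every round of $\cH$
uses action $a$ with probability at least $c>0$. If a possibly random set
$J$ contains $N_a(\rho)$ for all $\rho\in\cH$, then
$\E|\cH|\le\E|J|/c$.
\end{lemma}
\begin{proof}
Let $\cH'$ consist of the rounds of $\cH$ that use $a$. Summing
$c\Pr(\rho\in\cH)\le\Pr(\rho\in\cH')$ over $\rho$ gives
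$c\,\E|\cH|\le\E|\cH'|$. Every round of $\cH'$ increases the counter
$N_a$, so $N_a$ is injective on $\cH'$ and $|\cH'|\le|J|$.
\end{proof}

We can now bound the regret.

\begin{theorem}\label{thm:main}
The following hold for every $T\ge1$.

\noindent{\rm(i)} If $\pi^*=\pi_0$, then for any control function,
\[
\E[\Reg(T)]\le D(T)+\frac{4\Delta_{\max}}{p_{C,1}\delta^2}.
\]
{\rm(ii)} If $\pi^*=\pi_1$ and $D(\rho)=\gamma\log\rho$ with
$\gamma>1/\delta^2$, then
\[
\E[\Reg(T)]\le m+2\gamma\big(1+\log(K\gamma)\big),
\]
where
\[
m:=\frac{2}{\delta^2}+\frac{2}{\delta^2-1/\gamma},\qquad
K:=m+\frac{1}{p_{F,1}}.
\]
\end{theorem}
\begin{proof}
\textbf{(i)} Rounds in $\cR_0$ cost nothing. On the rounds of $\cR_e$ up
to $T$, the counter $N_F$ takes distinct positive integer values below
$D(T)$, so these rounds cost at most $D(T)$ in total. Apply
Lemma~\ref{lem:count} to $\cR_1\cap\cA_a$ with $c=p_{a,1}$ and $J=I_a$,
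for $a=C,F$. By \eqref{eq:hoeff} and \eqref{eq:wrong},
\[
\E|\cR_1|\le\frac{2}{\delta^2}
\Big(\frac1{p_{C,1}}+\frac1{p_{F,1}}\Big)
\le\frac{4}{p_{C,1}\,p_{F,1}\,\delta^2}.
\]
By \eqref{eq:gap}, each round in $\cR_1$ costs $p_{F,1}\Delta_{\max}$.
This proves (i).

\textbf{(ii)} Now $\Reg(T)\le|\cR_0|+|\cR_e|$. We bound the two terms in
turn.

{\em Rounds in $\cR_0$.} Lemma~\ref{lem:count} with $a=C$, $c=1$ and
$J=I_C$ gives $\E|\cR_0\cap\cA_C|\le2/\delta^2$. A round $\rho\in\cR_0$
with $N_F(\rho)=n$ satisfies $\rho\le e^{n/\gamma}$, so there are at most
$e^{n/\gamma}$ such rounds. By \eqref{eq:hoeff},
\[
\E|\cR_0\cap\cA_F|\le\sum_{n\ge1}e^{n/\gamma}\Pr(n\in I_F)
\le\frac{2}{\delta^2-1/\gamma}.
\]
Together with \eqref{eq:wrong}, these bounds give $\E|\cR_0|\le m$.

{\em Rounds in $\cR_e$.} For $n\ge1$, let
$t_n:=|\{\rho:N_F(\rho)\le n\}|$. Outside $\cR_0$, action $F$ is used with
probability at least $p_{F,1}$. So Lemma~\ref{lem:count} applies to
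$\{\rho\notin\cR_0:N_F(\rho)\le n\}$ with $J=\{1,\ldots,n\}$, and
\[
\E[t_n]\le\E|\cR_0|+n/p_{F,1}\le Kn.
\]
A round $\rho\in\cR_e$ with $N_F(\rho)=n$ satisfies $\rho>e^{n/\gamma}$.
It uses $F$, so it is the last round with $N_F\le n$, that is,
$\rho=t_n$. Markov's inequality now gives
\begin{align*}
\E|\cR_e|&\le\sum_{n\ge1}\Pr\big(t_n>e^{n/\gamma}\big)\\
&\le\sum_{n\ge1}\min\{1,Kne^{-n/\gamma}\}\\
&\le\int_0^\infty\min\{1,K\gamma e^{-x/(2\gamma)}\}\,dx\\
&=2\gamma\big(1+\log(K\gamma)\big).
\end{align*}
The third line uses $u\le e^{u/2}$ at $u=n/\gamma$ and the monotonicity of
the integrand. The last line uses $K\gamma\ge1$.
\end{proof}

It remains to compare constants. The bounds in \cite{AT} involve a round
$\rho':=\max\{\rho'_C,\rho'_F,\rho''\}$. We use only that $\rho'_F$ and
$\rho''$ are positive integers, at most $\rho'$, with
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho'_F>2+\gamma\log\rho'_F,\\
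\rho''\ge2,\qquad p_{C,1}\delta^2\rho''\ge6\log\rho''.
\end{gathered}
\end{equation}
These properties are part of their definitions. Indeed, \cite{AT} requires
$\rho-2-\lceil D(\rho)\rceil>0$ at $\rho=\rho'_F$. At $\rho=\rho''$ it
requires $\delta^2\ge3\log\rho/f_a(\rho)$ for both actions, where
$f_C(\rho)=p_{C,1}\rho/2$ and
$f_F(\rho)=\frac12(p_{F,1}\gamma-\sqrt\gamma)\log\rho$. Since $f_F(1)=0$,
this requirement is defined only for $\rho\ge2$.

\begin{corollary}[{\cite[Theorem~3]{AT}}]\label{cor:AT}
Let $D(\rho)=\gamma\log\rho$ with $\gamma>x_1^2$, where
\[
x_1:=\frac{1+\sqrt{1+24p_{F,1}/\delta^2}}{2p_{F,1}},
\]
and put
\[
w:=4\rho'+\frac{2\pi^2}{3}\Big(1+\frac1{1-e^{-\delta^2}}\Big).
\]
Then, for every $T\ge1$,
\[
\E[\Reg(T)]\le
\begin{cases}
w&\text{if }\pi^*=\pi_1,\\
\lceil D(T)\rceil+w\Delta_{\max}&\text{if }\pi^*=\pi_0.
\end{cases}
\]
\end{corollary}
\begin{proof}
Since $6\log2>4$, \eqref{eq:rho} gives
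$4/(p_{C,1}\delta^2)<\rho''\le w$. So the case $\pi^*=\pi_0$ follows from
Theorem~\ref{thm:main}(i).

For the other case, $\gamma>x_1^2>6/(p_{F,1}\delta^2)\ge6$. Hence
Theorem~\ref{thm:main}(ii) applies, with $m<5/\delta^2$ and
$K<6/(p_{F,1}\delta^2)<\gamma$. The first line of \eqref{eq:rho} gives in
succession $\rho'_F\ge3$, $\rho'_F>\gamma>6$ and
$\rho'_F>\gamma\log6>\gamma\sqrt e$. Therefore
\begin{align*}
2\gamma\big(1+\log(K\gamma)\big)&<4\gamma\log(\gamma\sqrt e)\\
&<4\gamma\log\rho'_F<4\rho'.
\end{align*}
Finally, $m<5/\delta^2<(2\pi^2/3)/(1-e^{-\delta^2})$. The sum of these two
bounds is less than $w$.
\end{proof}

The statement in \cite{AT} also lists the hypothesis
$\gamma>1/p_{F,1}^2$, which already follows from $\gamma>x_1^2$. In
Theorem~\ref{thm:main}, the condition on $\gamma$ does not involve
$p_{F,1}$ at all. Thus one value of $\gamma$ serves for every initial
distribution.

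\section{Conclusion}\label{sec:conclusion}
We proved the regret theorem of Akbarzadeh and Tekin by counting rounds at
each sample size. Few sample sizes are misleading, and the deadline
$e^{n/\gamma}$ limits how long a misleading sample of the terminal action
can keep the learner on $\pi_0$. When $\pi_1$ is optimal, a first-moment
bound shows that the expected number of missed deadlines is finite. This
yields the original bounds, and it relaxes the condition for bounded
regret to $\gamma>1/\delta^2$.

\begin{thebibliography}{10}
\bibitem{AT} N.~Akbarzadeh and C.~Tekin, ``Gambler's ruin bandit
problem,'' arXiv:1605.06651, 2016.

\bibitem{Feller} W.~Feller, {\em An Introduction to Probability Theory and
Its Applications}, vol.~1, 3rd ed. Wiley, 1968.

\bibitem{thesis} N.~Akbarzadeh, ``Online learning in structured Markov
decision processes,'' M.S. thesis, Bilkent University, 2017.

\bibitem{DS} L.~E. Dubins and L.~J. Savage, {\em How to Gamble If You
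Must: Inequalities for Stochastic Processes}. McGraw-Hill, 1965.

\bibitem{LM} T.~Lattimore and R.~Munos, ``Bounded regret for finite-armed
structured bandits,'' arXiv:1411.2919, 2014.

\bibitem{ST} A.~\"O. Sar{\i}ta\c{c} and C.~Tekin, ``Combinatorial
multi-armed bandit with probabilistically triggered arms: A case with
bounded regret,'' arXiv:1707.07443, 2017.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, {\em Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{CMPL} R.~Combes, S.~Magureanu, A.~Proutiere, and C.~Laroche,
``Learning to rank: Regret lower bounds and efficient algorithms,'' in
{\em Proc. ACM SIGMETRICS}, 2015.

\bibitem{PW} A.~Proutiere and P.-A. Wang, ``An optimal algorithm for
multiplayer multi-armed bandits,'' arXiv:1909.13079, 2019.

\bibitem{Liu} X.~Liu, J.~Zuo, S.~Wang, J.~C.~S. Lui, M.~Hajiesmaili,
A.~Wierman, and W.~Chen, ``Contextual combinatorial bandits with
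probabilistically triggered arms,'' arXiv:2303.17110, 2023.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58,
pp.~13--30, 1963.
\end{thebibliography}

\appendix[Hoeffding Inequality]
We use the following case of \cite[Theorem~1]{Hoeffding}. If $\bar X_n$ is
the mean of a fixed number $n$ of independent Bernoulli$(p)$ variables,
then for every $\varepsilon>0$,
\[
\Pr\big(|\bar X_n-p|\ge\varepsilon\big)\le2e^{-2n\varepsilon^2}.
\]

\end{document}
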